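\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Qh}{\widehat Q_n}
\newcommand{\Qs}{Q_n^\star}

\title{One Round Suffices: A Short Consistency Proof for\\ Sinkhorn Boundary Outlier Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An outlier generator that relies on an estimated score should behave almost as it would with the exact score. Sun and Liu proved such a guarantee for Sinkhorn Boundary Outlier Generation (SBOG): the empirical and population versions of the sampler are close in total variation. Their proof treats thresholding and maximization separately, and then estimates a difference of two ratios to account for repeated rejection. We give a shorter proof. The threshold is entered as one more candidate, so a round becomes a single maximization. Failed rounds of both samplers are then filled with the same empirical sample, so the rejection loop is handled by one subtraction. The proof uses no outside result and gives the whole theorem under its original hypotheses. It also lowers the constant in the bound from $2$ to $1$, which an example with three data points shows to be optimal.
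\end{abstract}

\section{Introduction}

Synthetic outliers supply the rare cases that a training set lacks. A common way to produce them is to score latent points by how poorly the data support them, and to decode the points with high scores \cite{npos,dream}. The score is computed from a finite sample. It is therefore natural to ask how much of the generated distribution is due to estimation error.

Sun and Liu \cite{sunliu} answer this question for their method, Sinkhorn Boundary Outlier Generation (SBOG), whose score is the Sinkhorn Outlier Energy (SOE). The sampler picks a high-energy anchor, draws proposals near it, and returns the best admissible proposal above a threshold. If there is none, it starts again. Their main guarantee, the population-SOE consistency theorem \cite[Theorem~3.5]{sunliu}, bounds the total variation distance between the outputs obtained with the empirical and the population energy.

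The only earlier proof that we know is theirs \cite[Appendix~D]{sunliu}. It couples one round of the two samplers, shows that the feasible sets agree, and then shows that the maximizers agree. It next writes each output law as a ratio and bounds the errors in the numerator and the denominator separately. Both errors come from the same event, so that event is charged twice.

We keep the idea of coupling one round and replace what follows it. Our contributions are:
\begin{itemize}[leftmargin=1.2em]
\item We prove the consistency theorem from two observations: a round is a single maximization, and a shared fallback sample removes the need to compare ratios. The complete proof is in Appendix~\ref{app:consistency}.
\item The same argument halves the constant in the bound. The new bound is below $1$ whenever the hypotheses hold, and an instance of SBOG attains it.
\end{itemize}
The other statistical guarantee for SBOG, stability of thresholding on a finite pool \cite[Theorem~3.4]{sunliu}, is not used in our proof. For completeness we include it with a one-paragraph proof, for which we claim no new idea.

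\section{Preliminaries}

\subsection{Sinkhorn Outlier Energy}

The setting is that of \cite{sunliu}, and all sets and maps are assumed measurable. Let $\mathcal Z\subseteq\mathbb R^m$ be the latent space, $d:\mathcal Z\times\mathcal Z\to[0,\infty)$ a cost, and $\varepsilon>0$. For a probability measure $\nu$ on $\mathcal Z$, put
\[
K^\nu_\varepsilon(v)=\int_{\mathcal Z}e^{-d(v,u)/\varepsilon}\,d\nu(u),
\qquad
E^\nu_\varepsilon(v)=-\varepsilon\log K^\nu_\varepsilon(v).
\]
The \emph{bank} consists of points $z_1,\dots,z_n\in\mathcal Z$ with class labels $y_1,\dots,y_n$. Its empirical measure is $\widehat\nu_n=\frac1n\sum_i\delta_{z_i}$, and $\bar\nu$ is the population measure. We abbreviate $\widehat E_n=E^{\widehat\nu_n}_\varepsilon$ and $E=E^{\bar\nu}_\varepsilon$.

\subsection{Boundary Outlier Sampling}

Fix integers $1\le A\le n$ and $M\ge1$, a noise level $\sigma>0$, a projection $\Pi_{\mathcal Z}$ onto $\mathcal Z$, class vectors $t_c$, and a semantic floor $\tau_{\mathrm{sem}}$. Given an energy $F$ and a threshold $\tau$, the \emph{anchors} are the $A$ indices $i$ with the largest values $F(z_i)$. A \emph{round} has three steps.
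\begin{enumerate}[leftmargin=1.8em]
\item Draw a uniform anchor $I$ and independent noises $\eta_1,\dots,\eta_M\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Set $V_j=\Pi_{\mathcal Z}(z_I+\eta_j)$.
\item Form $S=\{j:\cos(V_j,t_{y_I})\ge\tau_{\mathrm{sem}}\}$ and the feasible set $J=\{j\in S:F(V_j)\ge\tau\}$.
\item If $J=\varnothing$, the outcome is the failure symbol $\bot$. Otherwise it is $(y_I,V_j)$, where $j$ maximizes $F(V_j)$ over $J$.
\end{enumerate}
Ties are resolved by fixed rules. The sampler runs independent rounds and returns the first outcome other than $\bot$. If a round succeeds with positive probability, the sampler stops almost surely, and its output law is the law of one outcome conditioned on success. A \emph{decoder} is a Markov kernel $D$ from class--latent pairs to the input space. It turns an output law $Q$ into $QD$.

\section{Consistency of SBOG from a Single Round}

\subsection{Population-SOE Consistency}

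We compare two samplers on the same bank. The empirical sampler has energy $\widehat E_n$, threshold $\widehat\tau_n$, anchor set $\widehat I_{A,n}$ and output law $\Qh$. The population sampler has energy $E$, threshold $\tau_n^\star$, anchor set $I_A^\star$ and output law $\Qs$. These laws are called $Q_n^{\mathrm{SBOG}}$ and $Q^\star_{n,\mathrm{SOE}}$ in \cite{sunliu}. On a bank where a sampler never stops, its output law may be defined arbitrarily. The energy error and the fraction of changed anchors are
\[
e_n=\sup_{v\in\mathcal Z}|\widehat E_n(v)-E(v)|,
\qquad
a_n=\frac{|\widehat I_{A,n}\,\triangle\, I_A^\star|}{2A}.
\]
Given the bank, let $p_n^\star$ be the success probability of a population round. In such a round, let $\Delta_n$ be the largest feasible energy minus the second largest, or $\infty$ if fewer than two proposals are feasible. The probability of a near tie is
\[
b_n(t)=\Pr\Bigl(\min_{j\in S}|E(V_j)-\tau_n^\star|\le2t\ \text{ or }\ \Delta_n\le2t\Bigr),
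\qquad \min\varnothing=\infty .
\]
Write $\kappa_n=a_n+b_n(e_n)$.

\begin{theorem}[Population-SOE consistency with constant one]
\label{thm:main}
Let $p_0>0$. On every bank with $|\widehat\tau_n-\tau_n^\star|\le e_n$, $p_n^\star\ge p_0$ and $\kappa_n<p_0$, the empirical sampler stops almost surely and
\begin{equation}
\label{eq:main}
\TV(\Qh,\Qs):=\sup_B|\Qh(B)-\Qs(B)|\le\frac{\kappa_n}{p_n^\star}.
\end{equation}
The right side also bounds $\TV(\Qh D,\Qs D)$ for every decoder $D$. For a random bank, if the first two conditions hold with probability tending to one and $\kappa_n\to0$ in probability, then $\TV(\Qh,\Qs)\to0$ in probability.
\end{theorem}

The bound in \cite[Theorem~3.5]{sunliu} is $\zeta_n=\min\{1,2\kappa_n/p_0\}$. Since $\kappa_n/p_n^\star\le\kappa_n/p_0<1$, Theorem~\ref{thm:main} implies every assertion of that result. The additional assumption $e_n\to0$ in its limit statement is not needed.

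The proof, in Appendix~\ref{app:consistency}, rests on the following two observations.

\paragraph{The threshold is a candidate.} Let the threshold compete with the proposals, and call the round a failure when it wins. Acceptance and selection are then one decision, and a winner that leads by more than $2e_n$ survives any change of the scores by at most $e_n$.

\paragraph{Both samplers can fall back on the same sample.} Run just one round, and on failure return a draw from $\Qh$. An empirical round then produces $\Qh$. A population round produces $p_n^\star\Qs+(1-p_n^\star)\Qh$. These laws differ by exactly $p_n^\star(\Qs-\Qh)$, so the error of one round controls the error of the whole sampler.

\begin{remark}
The proof uses neither the formula for the energy nor the Gaussian law of the noise. It also remains valid with $e_n$ replaced by any $t$ that bounds both the energy error and the threshold error.
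\end{remark}

\subsection{Finite-Sample Stability}

Theorem~\ref{thm:main} takes the energy error as given. The companion result controls that error on a fixed finite pool. Its proof is in Appendix~\ref{app:stability}.

\begin{theorem}[Stability of thresholding; {\cite[Theorem~3.4]{sunliu}}]
\label{thm:stability}
Let $z_1,\dots,z_n$ be i.i.d.\ from $\bar\nu$. Fix a nonempty finite set $\mathcal V\subset\mathcal Z$, a threshold $\tau_E$ and $\delta\in(0,1)$. Put
\[
\underline K=\min_{v\in\mathcal V}K^{\bar\nu}_\varepsilon(v),\quad
\Delta_E=\min_{v\in\mathcal V}|E(v)-\tau_E|,\quad
L=\log\frac{2|\mathcal V|}{\delta},\quad
r=\sqrt{\frac{L}{2n}},
\]
and assume $\Delta_E>0$. If $r\le\underline K/2$, then $\max_{\mathcal V}|\widehat E_n-E|\le2\varepsilon r/\underline K$ with probability at least $1-\delta$. If also $r\le\underline K\Delta_E/(4\varepsilon)$, then on the same event the tests $\widehat E_n(v)\ge\tau_E$ and $E(v)\ge\tau_E$ agree throughout $\mathcal V$. Both conditions hold when
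$n\ge L\,\underline K^{-2}\max\{2,\,8\varepsilon^2/\Delta_E^2\}$.
\end{theorem}

\section{Comparison and Sharpness}

\subsection{Comparison of the Proofs}

Table~\ref{tab:compare} lists the steps that change. The original proof also bounds $a_n$ by counting bank energies near the anchor cutoff. The theorem as stated does not require that estimate, so we do not count its omission as a saving.

\begin{table}[h]
\centering\small
\caption{The two proofs of population-SOE consistency.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.16\linewidth}p{0.43\linewidth}p{0.30\linewidth}}
\toprule
Step & Sun and Liu \cite{sunliu} & This paper\\
\midrule
One round & Agreement of the feasible sets, then agreement of the maximizers & Agreement of one winner\\[3pt]
Rejection loop & Two ratios, separate numerator and denominator errors, and a triangle inequality & One linear identity\\[3pt]
Decoding & Contraction of total variation under a kernel & The same identity\\[3pt]
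Bound & $\min\{1,2\kappa_n/p_0\}$, equal to $1$ once $\kappa_n\ge p_0/2$ & $\kappa_n/p_n^\star$, always below $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Instance with Equality}

Let $\mathcal Z=\{u,w\}$ be an orthonormal pair in $\mathbb R^2$, with nearest-point projection and $\bar\nu$ uniform. Take $d=1-\cos$ and $\varepsilon=1/\log2$. The bank is $(u,u,w)$ with labels $(1,1,2)$. Set $t_1=u$, $t_2=w$, $\tau_{\mathrm{sem}}=0$, $A=2$ and $M=1$, and resolve ties in favor of smaller indices. Then
\[
E(u)=E(w)=\log_2\tfrac43,\qquad
\widehat E_n(u)=\log_2\tfrac65,\qquad
\widehat E_n(w)=\log_2\tfrac32 .
\]
Hence $I_A^\star=\{1,2\}$, $\widehat I_{A,n}=\{1,3\}$, $a_n=\frac12$ and $e_n=\log_2\frac98$. Give both samplers the same threshold, positive and smaller than $\log_2\frac43-2e_n=\log_2\frac{256}{243}$. Every round of either sampler succeeds and $b_n(e_n)=0$. The hypotheses therefore hold with $p_0=1$, and the right side of \eqref{eq:main} is $\frac12$. Class $2$ has probability $\frac12$ under $\Qh$ and $0$ under $\Qs$. So \eqref{eq:main} is an equality, and its constant cannot be lowered.

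\section{Conclusion}

We gave a short proof that SBOG is consistent with its population version. Treating the threshold as a candidate reduces a round to one maximization, and a shared fallback reduces the sampler to one round. The resulting bound has the optimal constant.

As in \cite{sunliu}, the result is conditional on margins and acceptance. We have not shown that $\kappa_n\to0$, or that $p_n^\star$ stays away from zero, for any particular data distribution. The reference law $\Qs$ also still depends on the observed bank.

\appendix

\section{Related works}

\paragraph{Outlier synthesis}
Latent-space outlier samplers that precede SBOG include \cite{npos,dream}. The closest work to ours is \cite{sunliu}. The sampler, the quantities $e_n,a_n,b_n,p_n^\star$ and the consistency theorem all come from there. So does the coupling of one round through common noise, with a symbol for failure.

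\paragraph{Perturbed rejection sampling}
Bounds with a factor of two appear elsewhere, for rejection sampling with an inexact proposal \cite[Lemma~F.2]{klr} and for conditioned classical--quantum states \cite[Lemma~G.1]{md}. The fact that conditioning on an event of probability $p$ increases total variation by a factor of at most $1/p$ is elementary. We regard it as folklore and do not claim it. Our contribution is the short argument for the SBOG theorem, together with its optimal constant.

\paragraph{Origins of the two observations}
Treating rejection as an extra alternative is a familiar device. A reserve price acts as the seller's own bid in an auction, and deferral is modeled as an extra class in \cite{ms}. Replacing the rest of a rejection loop by a single draw resembles Huber's local correctness test for exact samplers \cite{huber}. The fallback step can also be read as a simple case of the perturbation principle for contracting Markov chains \cite{mitrophanov,rs}, since $Q\mapsto p_n^\star\Qs+(1-p_n^\star)Q$ is a contraction with fixed point $\Qs$. We use no theorem from these works.

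\section{Proof of population-SOE consistency}
\label{app:consistency}

\noindent\textbf{Theorem~\ref{thm:main}} (restated).
\textit{If $|\widehat\tau_n-\tau_n^\star|\le e_n$, $p_n^\star\ge p_0>0$ and $\kappa_n<p_0$, then the empirical sampler stops almost surely, and the two output laws are within $\kappa_n/p_n^\star$ in total variation, before and after decoding. If the first two conditions hold with probability tending to one and $\kappa_n\to0$ in probability, then $\TV(\Qh,\Qs)\to0$ in probability.}

\begin{proof}
Fix a bank satisfying the three conditions.

\emph{One round.} Add to $S$ a candidate $0$ whose score is the threshold and which loses all ties. The other candidates are scored by their energies. A round selects the highest-ranked candidate, and fails exactly when this is $0$. Let $G$ be the winner's lead over the runner-up in a population round, with $G=\infty$ if $S=\varnothing$. When $S\ne\varnothing$ and $0$ is one of the top two, $G=|E(V_j)-\tau_n^\star|$ for some $j\in S$. In all other cases $G=\Delta_n$. Thus $\Pr(G\le2e_n)\le b_n(e_n)$.

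Take a bijection $\pi:I_A^\star\to\widehat I_{A,n}$ that fixes the common anchors. It moves a fraction $a_n$ of the anchors. Run a population round from a uniform $I\in I_A^\star$, and an empirical round from $\pi(I)$ with the same noises. If $\pi(I)=I$, the rounds have the same candidates and each score changes by at most $e_n$. If also $G>2e_n$, they have the same winner. Hence
\begin{equation}
\label{eq:round}
\Pr(\text{the two outcomes differ})\le a_n+b_n(e_n)=\kappa_n .
\end{equation}
In particular, an empirical round succeeds with probability at least $p_n^\star-\kappa_n>0$, so the empirical sampler stops almost surely.

\emph{Shared fallback.} Draw one independent $U\sim\Qh$, and replace $\bot$ by $U$ in both outcomes. The empirical outcome now has law $\Qh$, because it has that law on success and on failure. The population outcome now has law $p_n^\star\Qs+(1-p_n^\star)\Qh$. Equal outcomes remain equal, so \eqref{eq:round} gives, for every measurable $B$,
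\begin{equation}
\label{eq:fallback}
\kappa_n\ \ge\ \bigl|p_n^\star\Qs(B)+(1-p_n^\star)\Qh(B)-\Qh(B)\bigr|
\ =\ p_n^\star\,\bigl|\Qs(B)-\Qh(B)\bigr| .
\end{equation}
This is \eqref{eq:main}. Decoding both outcomes, with a common draw from $D$ when they are equal, gives \eqref{eq:fallback} for $\Qs D$ and $\Qh D$.

\emph{Limit.} For a random bank, let $H_n$ be the event that the first two conditions hold. For $0<x<1$, the bound \eqref{eq:main} gives
$\Pr\bigl(\TV(\Qh,\Qs)>x\bigr)\le\Pr(H_n^c)+\Pr(\kappa_n>p_0x)\to0$.
\end{proof}

\section{Proof of finite-sample stability}
\label{app:stability}

The following is the argument of \cite{sunliu} in condensed form. It uses Hoeffding's inequality \cite{hoeffding}: the average of $n$ independent $[0,1]$-valued random variables differs from its expectation by more than $r>0$ with probability at most $2e^{-2nr^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
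Each $K^{\widehat\nu_n}_\varepsilon(v)$ is such an average, with expectation $K^{\bar\nu}_\varepsilon(v)$. Since $2e^{-2nr^2}=\delta/|\mathcal V|$, with probability at least $1-\delta$ the two differ by at most $r$ for every $v\in\mathcal V$. Both are then at least $\underline K-r\ge\underline K/2$. The inequality $|\log x-\log y|\le|x-y|/\min\{x,y\}$ gives $|\widehat E_n(v)-E(v)|\le2\varepsilon r/\underline K$. Under the second condition this is at most $\Delta_E/2<|E(v)-\tau_E|$, so $\widehat E_n(v)-\tau_E$ and $E(v)-\tau_E$ have the same sign. Substituting $r^2=L/(2n)$ into the two conditions gives the stated sample size.
\end{proof}

\end{document}
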